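# Regularized Least Squares Attains the Bayes Limits of Massive MIMO Detection for Every Finite-Alphabet Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regularized least-squares (RLS) detector sees the channel realization only through the residual sum of squares. We show that in large systems this restriction costs an arbitrarily small amount of signal-to-noise ratio. The transmit vector may have *any* joint distribution on a fixed finite alphabet, which includes uncoded and arbitrarily coded spatial modulation. The channel may be bi-unitarily invariant with given bounded singular values, or correlated Rayleigh or Rician with well-conditioned covariance and bounded mean. For every $\varepsilon>0$ and all large proportional dimensions, we construct an RLS detector whose error rate and mean squared error at noise variance $\sigma^2$ exceed the Bayes-optimal values at $\sigma^2+\varepsilon$ by at most $\varepsilon$.

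The regularizer depends on the prior, the noise variance and the law of the channel. Knowledge of the prior can be dropped: one design is asymptotically $\varepsilon$-optimal for every stationary source, outside a set of noise variances of measure $\varepsilon$. The proofs use neither replicas nor state evolution. The regularizers are non-convex and non-separable, and no efficient algorithm is claimed.

## I. Introduction

Regularized least squares is the usual template for recovering a signal $x$ from noisy linear observations $y=Hx+n$. One minimizes $\|y-Hv\|^2+f(v)$, with a penalty $f$ fixed before the channel is drawn, and maps each entry of the minimizer to a symbol. Linear detectors, the LASSO, the box-LASSO [1] and the maximum-a-posteriori (MAP) detector all have this form.

Bereyhi, Asaad, Gäde and Müller [2], [3] applied the generic template to spatial modulation (SM). Their setting has two distinctive features: the signal is not independent and identically distributed (i.i.d.), and neither are the channel entries. They predict the error rate and the mean squared error (MSE) by the replica method, and use the prediction to tune the penalty.

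This leaves open how good an RLS detector can be when the whole penalty is tuned. The MAP penalty is not the answer, since it is designed for the block error probability. The entry-wise metrics are optimized by the posterior marginals. These are sums over exponentially many signals, and every term depends on the channel matrix.

### Contributions and Related Work

We show that the RLS template reaches the Bayes limits, up to an arbitrarily small increase of the noise variance, uniformly over all priors on a finite alphabet. This holds for the channel ensembles of Definition 1, and phase transitions are not excluded (Proposition 1). Away from phase transitions, every approximate global minimizer recovers the posterior marginals, even if the regularizer is built from a wrong prior of small redundancy (Proposition 2). This gives detectors that need not know the source (Corollary 2). Without a concentration assumption on the channel, the result is false (Proposition 3).

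Gribonval [4] and Gribonval and Machart [5] wrote the posterior mean as an RLS solution, with a penalty that depends on $H$. For i.i.d. log-concave priors and i.i.d. matrices, Advani and Ganguli [6] derived an optimal penalty that does not. Convex penalties leave a gap when the Gaussian-smoothed prior is not log-concave. This was shown by Celentano and Montanari [7] for Gaussian matrices, and by Tan, Yang and Rush [8] for rotationally invariant ones.

The closest non-convex results concern the Thouless–Anderson–Palmer (TAP) free energy. For i.i.d. priors and Gaussian matrices, it has a Bayes-optimal *local* minimizer [9]. For i.i.d. priors and rotationally invariant matrices, the posterior mean has been characterized at high noise [10]. Global results are available for a spherical prior [11]. We know of no earlier result for arbitrary dependent priors.

Two ideas are borrowed. Lemma 2 adapts the uniform concentration behind the generalized TAP approach of Subag [12] and of Chen, Panchenko and Subag [13]. Lemma 3 uses the fact that weak side information decorrelates a posterior [14]. The main new tool is Lemma 1. It splits the channel, even an underdetermined one, into a slightly noisier copy of itself and an independent white Gaussian observation of the whole signal.

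### Notations

$\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $H^*$ is the conjugate transpose. A *standard* vector has law $\mathcal{CN}(0,I)$. $\mathrm{KL}$ is relative entropy in nats. For a law $\nu$ with mean $\mu$, we set $\mathrm{Cov}(\nu)=\mathbb E_\nu(x-\mu)(x-\mu)^*$. We use the entropy inequality

$$\nu(E)\le \frac{\mathrm{KL}(\nu\|\pi)+\ln 2}{\ln (1/\pi(E))}. \tag{1}$$

Constants $C$ depend only on the alphabet and on the bound $B$ below. They may change from line to line.

## II. Problem Formulation

The receiver knows $H\in\mathbb C^{N\times M}$ and observes

$$y=Hx+n,\qquad n\sim\mathcal{CN}(0,\sigma^2I_N). \tag{2}$$

Here $x$, $H$ and $n$ are independent. The entries of $x$ lie in a fixed alphabet $\mathbb S_0\subset\mathbb C$ with $2\le A<\infty$ symbols. We fix $B\ge1$ such that all symbols have modulus at most $B$ and $M/B\le N\le BM$.

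### A. Channel Model

**Definition 1 (Admissible ensemble).** The law of $H$ is *admissible* if the following three conditions hold. First, $\mathbb E\|H\|\le B$. Second,

$$\Pr\{|F(H)-\mathbb EF(H)|>t\}\le 2e^{-Mt^2/B} \tag{3}$$

for all $t>0$ and all real $F$ that are 1-Lipschitz in the Frobenius norm. Third, at least one of the following is true.

- **(U)** $H=DU$, where $U$ is Haar unitary, $D$ is deterministic, and $\mathrm{tr}\,D^*D\ge M/B$.
- **(R)** $H=H_0+G/B$, where $G$ has i.i.d. $\mathcal{CN}(0,1/M)$ entries and is independent of $H_0$.
- **(T)** $H^*H\succeq I/B$ with probability at least $1-2e^{-M/B}$.

Admissibility is preserved when $B$ is increased. For a suitable $B$, the following ensembles are admissible.

1. Bi-unitarily invariant channels with given bounded singular values and average gain bounded away from zero. The left unitary factor affects neither RLS nor Bayesian detection, and (3) is concentration of Haar measure [15]. If the singular values are random, we condition on them. The regularizer may then depend on the singular values, but never on the singular vectors.
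2. Rayleigh and Rician channels with $\|\mathbb EH\|$ bounded and the covariance of $\mathrm{vec}(H)$ between two positive multiples of $I/M$. These satisfy (R), and need not be unitarily invariant.
3. Non-Gaussian examples, such as i.i.d. entries uniform on $[-M^{-1/2},M^{-1/2}]$ with $N/M\ge 1+1/C$. These satisfy (T) by [16].

### B. Transmit Signals

The prior $p$ of $x$ is an *arbitrary* law on $\mathbb S_0^M$. In SM, the alphabet consists of zero and the constellation points. The prior then describes the activation patterns of the terminals, any channel code, and any dependence between terminals.

### C. RLS-Based Detection Algorithms

As in [2], a detector consists of a set $\mathbb X_0$ with $\mathbb S_0\subseteq\mathbb X_0\subseteq\mathbb C$, a regularizer $f_{\rm reg}:\mathbb X_0^M\to\mathbb R\cup\{+\infty\}$, and a decision function $f_{\rm dec}:\mathbb X_0\to\mathbb S_0$. All three are deterministic, so they do not depend on the realization of $(y,H)$. The detector computes

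$$x^\star\in\operatorname*{argmin}_{v\in\mathbb X_0^M}\ \|y-Hv\|^2+f_{\rm reg}(v),\qquad \hat x_m=f_{\rm dec}(x_m^\star). \tag{4}$$

We call $v$ a *$\theta$-minimizer* if its objective is within $\theta M$ of the minimum.

### D. Performance Metrics

**Definition 2 (Metrics and Bayes limits).** The average error rate and the average MSE are

$$\bar P_{\rm E}=\frac1M\sum_m\Pr\{\hat x_m\ne x_m\},\qquad \mathrm{MSE}=\frac1M\,\mathbb E\|x^\star-x\|^2 .$$

Their minima over all functions of $(y,H)$ are denoted by $P_{\rm opt}(\sigma^2)$ and $\mathrm{MMSE}(\sigma^2)$.

Let $\phi(x)\in\mathbb R^{MA}$ list the indicator vectors of $x_1,\dots,x_M$, so that $\|\phi(x)\|^2=M$. The marginals of a law $\nu$ are $u(\nu)=\mathbb E_\nu\phi(x)$. The posterior marginals and their error are

$$u=\mathbb E[\phi(x)\mid y,H],\qquad \Gamma(\sigma^2)=\frac1M\,\mathbb E\|\phi(x)-u\|^2\in[0,1].$$

The functions $P_{\rm opt}$, $\mathrm{MMSE}$ and $\Gamma$ are non-decreasing, since a receiver can add noise.

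## III. Main Results

Our regularizer charges a vector $v$ for the cheapest weakly correlated cloud of signals around it. The charge is averaged over the channel ensemble.

**Definition 3 (Matched regularizer).** Let $q$ be a law on $\mathbb S_0^M$, and let $\theta,\lambda,\kappa>0$.

Choose a finite $\theta$-net, in the $\ell_1$-norm, of the probability simplex over $\mathbb S_0$. We require that it contains the point masses and that its members have distinct means. This is possible because the level sets of the mean are nowhere dense. Let $\mathbb X_0$ be the set of these means. For $v\in\mathbb X_0$, let $\ell(v)$ be the member with mean $v$. On vectors, $\ell$ acts entry-wise.

For $v\in\mathbb X_0^M$, let $\mathcal N(v)$ be the set of laws $\nu$ on $\mathbb S_0^M$ such that $\|\mathrm{Cov}(\nu)\|_F\le\kappa M$ and, for every $m$, the $m$-th marginal is within $\ell_1$-distance $\theta$ of $\ell(v_m)$. Define

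$$F_H(v)=\min_{\nu\in\mathcal N(v)}\ \sigma^2\,\mathrm{KL}(\nu\|q)+\mathrm{tr}\big(H\,\mathrm{Cov}(\nu)H^*\big),$$

$$f_{\rm reg}(v)=\mathbb E\,F_{\bar H}(v)+\lambda\|\ell(v)\|^2. \tag{5}$$

Here $\bar H$ is $H$ with its singular values clipped at $B+1$, and $\min\emptyset=+\infty$.

Whether $F_H(v)$ is finite does not depend on $H$. It is finite on the support of $q$.

**Proposition 1.** *For every $\varepsilon>0$ there is $M_0=M_0(\varepsilon,B,\mathbb S_0)$ with the following property. For every $M\ge M_0$, every admissible ensemble, every $\sigma^2\in[1/B,B]$ and every prior $p$, there is an RLS detector which, at noise variance $\sigma^2$, achieves*

$$\bar P_{\rm E}\le P_{\rm opt}(\sigma^2+\varepsilon)+\varepsilon,\qquad \mathrm{MSE}\le\mathrm{MMSE}(\sigma^2+\varepsilon)+\varepsilon .$$

This follows from a statement about the minimizers themselves, which we prove in Section IV.

**Proposition 2.** *Let $\varepsilon>0$ and $\delta,\delta'\in(0,1/(2B)]$. There are $\theta,\lambda,\kappa>0$ depending only on $(\varepsilon,\delta,B,\mathbb S_0)$, and $M_0$ depending also on $\delta'$, with the following property. Let $M\ge M_0$, let the ensemble be admissible, and let $\sigma^2\in[1/B,B]$. Build the regularizer (5) from any law $q$. Then for every prior $p$ with $\mathrm{KL}(p\|q)\le\theta^2M$,*

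$$\frac1M\,\mathbb E\max_{v}\|\ell(v)-u\|^2\le4\big[\Gamma(\sigma^2+\delta)-\Gamma(\sigma^2-\delta')\big]+\varepsilon . \tag{6}$$

*The maximum is over all $\theta$-minimizers. Both $u$ and $\Gamma$ refer to the true prior $p$.*

*Proof of Proposition 1.* We move to a nearby noise level at which $\Gamma$ is flat. Let $\varepsilon'>0$ be small, and use Proposition 2 with $q=p$, accuracy $\varepsilon'$, and $2B$ in place of $B$.

Put $\delta_1=\min\{\varepsilon,1/(4B)\}$. Given $\delta_j$, let $\theta_j$ be the corresponding tolerance, and set

$$\delta_{j+1}=\min\{\delta_j/3,\ (\theta_j/C_1)^2\},\qquad \sigma_j^2=\sigma^2+3\delta_{j+1},$$

with $C_1$ specified below. The window $[\sigma_j^2-\delta_{j+1},\sigma_j^2+\delta_j]$ lies in $[\sigma^2+2\delta_{j+1},\sigma^2+2\delta_j]$. These intervals have disjoint interiors. So for some $j\le\lceil1/\varepsilon'\rceil$, the function $\Gamma$ increases by at most $\varepsilon'$ on the $j$-th window. Use the regularizer built for $\sigma_j^2$, with $\delta=\delta_j$ and $\delta'=\delta_{j+1}$.

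For the analysis, let $y_j=y+\sqrt{3\delta_{j+1}}\,g$ with $g$ standard and independent. Let $u_j$ be the posterior marginals given $(y_j,H)$. With probability $1-o(1)$ we have $\|H\|\le B+1$ and $\|g\|^2\le2N$. The difference between the objectives for $y$ and $y_j$ then varies over $v$ by at most $C_1\sqrt{\delta_{j+1}}M\le\theta_jM$, where $C_1$ depends only on $B$. Thus $x^\star$ is a $\theta_j$-minimizer for $y_j$, and (6) gives, for large $M$,

$$\mathbb E\|\ell(x^\star)-u_j\|^2\le6\varepsilon'M. \tag{7}$$

Passing from marginals to their means yields $\sqrt{\mathrm{MSE}}\le\sqrt{\mathrm{MMSE}(\sigma_j^2)}+C\sqrt{\varepsilon'}$.

For the error rate, take an offset $t\in[0,\varepsilon/2]^A$. For a probability vector $w$, let $d_t(w)$ be the symbol maximizing $w(a)+t_a$. Applied to $u_j$, this rule has error rate at most $P_{\rm opt}(\sigma_j^2)+\varepsilon/2$. For uniformly random $t$, a union bound over pairs of symbols gives

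$$\Pr\{d_t(w)\ne d_t(w')\}\le 2A^2\|w-w'\|/\varepsilon .$$

By (7), there is a deterministic $t$ for which the decisions from $\ell(x^\star)$ and from $u_j$ differ on an expected fraction at most $C\sqrt{\varepsilon'}/\varepsilon$ of the entries. Set $f_{\rm dec}=d_t\circ\ell$. Since $\sigma_j^2\le\sigma^2+\varepsilon$, a small enough $\varepsilon'$ gives both claims. ∎

## IV. Derivation of Proposition 2

Let $\pi_q$ denote the posterior computed with the prior $q$:

$$\pi_q(x')=q(x')\,e^{-\|y-Hx'\|^2/\sigma^2}/Z .$$

We show that (4) implicitly selects a law that is close to $\pi_q$ in relative entropy per symbol. This alone does not determine its marginals. Splitting the channel fixes their inner product with an almost optimal estimate. The last term of (5) bounds their norm, and these two facts determine them.

### A. Splitting the Channel

For fixed $x$, let $P_x^\circ$ be the law of

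$$\big(Hx+\sqrt{\sigma^2+\delta}\,z_1,\ \ H,\ \ x+\tau z_2\big),$$

where $z_1,z_2$ are standard and $H,z_1,z_2$ are independent.

**Lemma 1.** *Let $\delta,\beta\in(0,1]$. There is $\tau<\infty$ such that the following holds for large $M$, every admissible ensemble and every $\sigma^2\in[1/(2B),B]$. There is a randomized map $(y,H)\mapsto(y',H',r)$, not depending on $x$, whose output law $P'_x$ satisfies, for every $x\in\mathbb S_0^M$:*

1. *The total variation distance between $P_x'$ and $P_x^\circ$ is at most $\beta$.*
2. *For each $c_0>0$ there is $c>0$ such that, for large $M$ and all events $E$, the bound $P_x^\circ(E)\le2e^{-c_0M}$ implies $P'_x(E)\le e^{-cM}$.*

*All constants are uniform in $x$, in $\sigma^2$ and in the ensemble.*

*Proof.* We write $X=O_*(h)$ if

$$\Pr\{\|X\|>ht\}\le Ce^{-t^2/C}\qquad\text{for }0\le t\le\sqrt M .$$

Such estimates can be added, and they are unaffected by events of probability $Ce^{-M/C}$. We use two standard concentration facts for a matrix $Q$ of bounded norm and of dimension proportional to $M$. For a standard vector $g$,

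$$g^*Qg=\mathrm{tr}\,Q+O_*(\sqrt M).$$

For an $M\times M$ Haar unitary $U$ and fixed unit vectors $w_1,w_2$,

$$w_1^*U^*QUw_2=\tfrac1M(\mathrm{tr}\,Q)\,w_1^*w_2+O_*(M^{-1/2}).$$

Write $x=\sqrt{Me}\,x_0$ with $\|x_0\|=1$ and energy $e\in[0,B^2]$. Let $s\in(0,1/2]$, $\alpha=\sqrt{1-s^2}$ and $T=\mathrm{diag}(I_N,s^2I_M)$. The constants below do not depend on $s$.

*Step 1: An approximately Gaussian observation.* We claim that the receiver can generate a matrix $H'$, a vector $Y=(Y_1,Y_2)\in\mathbb C^{N+M}$ and a matrix $\hat\Sigma$ which can be coupled with some $Y^\circ$ and $\Sigma$ so that:

- **(a)** $H'$ has the law of $H$. Given $(H',\Sigma)$, we have $Y^\circ\sim\mathcal{CN}\big((H'x,x),\Sigma\big)$.
- **(b)** $\Sigma$ and $\hat\Sigma$ are positive semidefinite. Their two diagonal blocks have norms at most $\sigma^2+Cs^2$ and $C/s^2$, respectively.
- **(c)** $d:=\|T(Y-Y^\circ)\|+\sqrt M\,\|T(\hat\Sigma-\Sigma)T\|=O_*(s)$.

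*Case (T).* Let $H'=H$. If $H^*H\succeq I/B$, take $Y=Y^\circ=(y,(H^*H)^{-1}H^*y)$. Otherwise take $Y=(y,0)$ and $Y^\circ=(y,x)$. In both situations, let $\hat\Sigma=\Sigma$ be the covariance of $Y^\circ$ given $H$.

*Case (U).* Let $\mu_k=\mathrm{tr}(D^*D)^k/M$. Draw $S=VEV^*$, where $V$ is Haar and $E$ is a diagonal sign matrix with $|\mathrm{tr}\,E|\le1$. Then $R=\alpha I+\mathrm isS$ is unitary. The matrix $H'=HR^*$ has the law of $H$ and is independent of $(S,n)$. Moreover, $y=H'Rx+n$. The receiver computes

$$h=H'^*y/\mu_1,\qquad Y_1=y/\alpha,\qquad Y_2=Sh/(\mathrm is).$$

By invariance, $Sx_0=bx_0+\sqrt{1-b^2}\,w$, where $b=O_*(M^{-1/2})$ and $w$ is uniform on the unit sphere of $x_0^\perp$. Give $w$ an independent Gaussian radius and add an independent Gaussian coordinate along $x_0$. This produces a standard vector $g$, independent of $(H',n)$, with

$$\sqrt M\,Sx_0=g+O_*(1). \tag{8}$$

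The plane $\mathcal P=\mathrm{span}\{x_0,Sx_0\}$ is invariant under $S$ and contains $Rx$. Write $h=h^\parallel+h^\perp$ with $h^\parallel\in\mathcal P$ and $h^\perp\in\mathcal P^\perp$. We have $\mu_1h=H'^*H'Rx+H'^*n$. Conditionally on $S$, the concentration facts therefore give

$$h^\parallel=Rx+O_*(1),\qquad \|h\|^2=M\Big(\frac{e\mu_2}{\mu_1^2}+\frac{\sigma^2}{\mu_1}\Big)+O_*(\sqrt M).$$

Hence $\|h^\perp\|=\sqrt{M\omega}+O_*(1)$, where

$$\omega=e(\mu_2/\mu_1^2-1)+\sigma^2/\mu_1\in[1/C,C].$$

Now condition on $(H',n,Sx_0,g)$, which determines $h$. The restriction of $S$ to $\mathcal P^\perp$ is again a uniformly rotated sign matrix, with the same trace. Apply the argument for (8) in $\mathcal P^\perp$, and add two independent Gaussian coordinates in $\mathcal P$. We obtain

$$Sh^\perp=\sqrt\omega\,g'+O_*(1),$$

with $g'$ standard and independent of $(H',n,g)$.

Since $SRx=\alpha Sx+\mathrm isx$, the vectors

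$$Y_1^\circ=H'x+\frac{\mathrm is\sqrt e\,H'g+n}{\alpha},\qquad Y_2^\circ=x+\frac{\alpha\sqrt e\,g+\sqrt\omega\,g'}{\mathrm is}$$

satisfy $Y_1-Y_1^\circ=O_*(s)$ and $Y_2-Y_2^\circ=O_*(1/s)$. Given $H'$, they are jointly Gaussian. Their covariance $\Sigma=\Sigma(e)$ is affine in $e$. The upper, off-diagonal and lower blocks of its derivative have norms at most $Cs^2$, $C$ and $C/s^2$.

Let $\hat e$ be $(\|y\|^2-N\sigma^2)/(M\mu_1)$, clipped to $[0,B^2]$. Then $\hat e=e+O_*(M^{-1/2})$, and $\hat\Sigma=\Sigma(\hat e)$ completes (a)–(c).

*Case (R).* The receiver first draws $(H_0,G)$ from its conditional law given $H$. This preserves the joint law of all variables. Let $\bar H_0=H_0\mathbf 1\{\|H_0\|\le C_0\}$ and $\omega=B\sqrt M\|y\|/N$. For a suitable constant $C_0$, we have $\bar H_0=H_0$ and $\omega\le C_0$ except with probability $Ce^{-M/C}$.

Draw an independent copy $\tilde G$ of $G$, and set $G_1=\alpha G+s\tilde G$ and $G_2=sG-\alpha\tilde G$. These are independent copies of $G$, and $G=\alpha G_1+sG_2$. Let $H'=H_0+G_1/B$.

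The vector $y$ depends on $G_2$ only through $G_2x_0$. So the component of $G_2^*y$ orthogonal to $x_0$ is conditionally Gaussian, with variance $\|y\|^2/M$ per coordinate. Its coordinate along $x_0$ is

$$(G_2x_0)^*y=\frac{sN\|x\|}{BM}+O_*(1).$$

Therefore

$$\frac{BM}{sN}\,G_2^*y=x+\frac\omega s\,g+O_*(1/s), \tag{9}$$

with $g$ standard and independent of $(H_0,G_1,n,G_2x_0)$.

Let $Y_2$ be the left side of (9) plus fresh Gaussian noise of variance $(C_0^2-\omega^2)_+/s^2$. Then $Y_2=Y_2^\circ+O_*(1/s)$, where $Y_2^\circ=x+(C_0/s)g'$ and $g'$ is standard and independent of $(H_0,G_1,n,G_2x_0)$. Define

$$Y_1=\frac y\alpha-\Big(\frac1\alpha-1\Big)\bar H_0Y_2,$$

$$Y_1^\circ=H'x+\frac{sG_2x/B+n}{\alpha}-\Big(\frac1\alpha-1\Big)\frac{C_0}{s}\,\bar H_0\,g' .$$

When $\bar H_0=H_0$, their difference is $-(1/\alpha-1)H_0(Y_2-Y_2^\circ)$. This is $O_*(s)$, because $1/\alpha-1\le s^2$.

Given $(H_0,G_1)$, the vector $Y^\circ$ is Gaussian with mean $(H'x,x)$. The receiver knows its covariance $\Sigma(e)$, except for the term $s^2eI/(\alpha B)^2$ in the upper block. The argument for (9), with $s=1$ and $G$ in place of $G_2$, gives

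$$\frac1M\Big\|\frac{BM}{N}G^*y\Big\|^2-\omega^2=e+O_*(M^{-1/2}).$$

Clip the left side to $[0,B^2]$ to obtain $\hat e$, and set $\hat\Sigma=\Sigma(\hat e)$. This gives (a)–(c).

*Step 2: Completing the covariance.* Let $\tau=s^{-2}$ and $\Sigma_*=\mathrm{diag}\big((\sigma^2+\delta)I_N,\tau^2I_M\big)$. Every positive semidefinite block matrix satisfies

$$\Sigma\preceq\mathrm{diag}\big((1+s)\Sigma_{11},(1+1/s)\Sigma_{22}\big).$$

By (b), for small $s$ both $\Sigma_*-\Sigma$ and $\Sigma_*-\hat\Sigma$ thus dominate $(\delta/2)T^{-2}$. The receiver outputs $H'$ and

$$(y',r)\sim\mathcal{CN}(Y,\ \Sigma_*-\hat\Sigma).$$

By (a), drawing from $\mathcal{CN}(Y^\circ,\Sigma_*-\Sigma)$ instead would give exactly $P_x^\circ$.

Condition on all variables of Step 1, and whiten the second of these two Gaussian laws. The first becomes $\mathcal{CN}(\mu,I+W)$, with $\|\mu\|^2\le2d^2/\delta$ and $\|W\|\le2d/(\delta\sqrt M)$. Suppose that $d\le\delta\sqrt M/4$, so that the eigenvalues $w_k$ of $W$ have modulus at most $1/2$. In an eigenbasis of $W$, the second moment of the likelihood ratio is

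$$\prod_k\frac{1}{1-w_k^2}\exp\Big(\frac{2|\mu_k|^2}{1-w_k}\Big)\le \exp(C_\delta d^2),$$

where $C_\delta$ depends only on $\delta$ and $B$.

By (c), the total variation distance is at most $Ce^{-1/(Cs)}+(e^{C_\delta s}-1)^{1/2}$ for large $M$. Fixing a small $s$ proves the first assertion. For $0<\gamma\le\min\{s,\delta/4\}$, the Cauchy–Schwarz inequality gives

$$P_x'(E)\le\Pr\{d>\gamma\sqrt M\}+e^{C_\delta\gamma^2M/2}\,P_x^\circ(E)^{1/2}.$$

The first term is exponentially small by (c). Choosing $C_\delta\gamma^2\le c_0/2$ proves the second assertion. ∎

### B. Removing the Channel from the Regularizer

**Lemma 2.** *Let $\theta,\lambda\in(0,1]$. There is $\kappa=\kappa(\theta,B,\mathbb S_0)>0$ such that the following holds with probability at least $1-Ce^{-M/C}$. For every $\theta$-minimizer $v$ there is $\nu^\star\in\mathcal N(v)$ with*

$$\sigma^2\mathrm{KL}(\nu^\star\|\pi_q)+\lambda\|u(\nu^\star)\|^2\le\sigma^2\mathrm{KL}(\nu\|\pi_q)+\lambda\|u(\nu)\|^2+C\theta M \tag{10}$$

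*for all laws $\nu$ satisfying $\|\mathrm{Cov}(\nu)\|_F\le\kappa M$.*

*Proof.* On the ball $\|H\|\le B+1$, the function $\mathrm{tr}(H\,\mathrm{Cov}(\nu)H^*)$ is $2(B+1)\kappa M$-Lipschitz in the Frobenius norm for each $\nu\in\mathcal N(v)$. The same then holds for $F_H(v)$ whenever it is finite. Clipping is the metric projection onto this convex ball, so it is 1-Lipschitz. By (3),

$$\Pr\{|F_{\bar H}(v)-\mathbb EF_{\bar H}(v)|>\theta M\}\le2\exp\Big(-\frac{M\theta^2}{4B(B+1)^2\kappa^2}\Big).$$

Choose $\kappa$ so that the right side is at most $2e^{-M}|\mathbb X_0|^{-M}$. With the stated probability, no $v$ deviates by more than $\theta M$, and in addition $\bar H=H$ and $\|n\|^2\le CM$.

For a law $\nu$ with mean $\mu$, expanding $\mathbb E_\nu\|y-Hx'\|^2$ gives the identity

$$\|y-H\mu\|^2+\mathrm{tr}\big(H\,\mathrm{Cov}(\nu)H^*\big)+\sigma^2\mathrm{KL}(\nu\|q)=\sigma^2\mathrm{KL}(\nu\|\pi_q)-\sigma^2\ln Z .$$

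If $\nu\in\mathcal N(v)$, then $\|\mu-v\|\le B\theta\sqrt M$ and $\big|\|\ell(v)\|^2-\|u(\nu)\|^2\big|\le2\theta M$. On the above event, the objective in (4) is therefore within $C\theta M$ of

$$\min_{\nu\in\mathcal N(v)}\big\{\sigma^2\mathrm{KL}(\nu\|\pi_q)+\lambda\|u(\nu)\|^2\big\}-\sigma^2\ln Z$$

for every $v$, the two being infinite together. Every law with $\|\mathrm{Cov}(\nu)\|_F\le\kappa M$ belongs to some $\mathcal N(v')$. Comparing $v$ with $v'$ gives (10). ∎

### C. A Competitor with Small Covariance

**Lemma 3.** *Let $\delta'\in(0,1/(2B)]$ and $\beta\in(0,1]$. For large $M$ there is a random law $\nu_1$ with*

$$\mathbb E\|\mathrm{Cov}(\nu_1)\|_F^2\le CM^{3/2},\qquad \mathbb E\,\mathrm{KL}(\nu_1\|\pi_q)\le\sqrt M+\mathrm{KL}(p\|q),$$

$$\mathbb E\|u(\nu_1)\|^2\le M\big(1-\Gamma(\sigma^2-\delta')+2\beta\big).$$

*Proof.* Let $h=1/(B^2M)$, and consider side observations $\sqrt h\,x+z_k$ with independent standard $z_k$. Let $K_k$ be the covariance of $x$ given $(y,H)$ and the first $k$ of them. Note that $h\|K_k\|\le1$. Using the next observation linearly shows that

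$$\mathbb E\,\mathrm{tr}\,K_{k+1}\le\mathbb E\,\mathrm{tr}\,K_k(I+hK_k)^{-1}\le\mathbb E\,\mathrm{tr}\,K_k-\tfrac h2\,\mathbb E\|K_k\|_F^2 .$$

Since $\mathrm{tr}\,K_0\le B^2M$, some $k\le\sqrt M$ has $\mathbb E\|K_k\|_F^2\le CM^{3/2}$. Let $\nu_1$ be the corresponding posterior under $p$.

The $k$ observations carry at most $kh\,\mathbb E\|x\|^2\le\sqrt M$ nats about $x$, also conditionally on $(y,H)$. The chain rule gives $\mathbb E\,\mathrm{KL}(\pi_p\|\pi_q)\le\mathrm{KL}(p\|q)$. The quantity $\mathbb E\,\mathrm{KL}(\nu_1\|\pi_q)$ is the sum of these two terms, which proves the second bound.

Now apply Lemma 1 at noise variance $\sigma^2-\delta'$ with increment $\delta'$, and let $\tau'$ be its constant. For large $M$ we have $kh\le1/\tau'^2$, so the side observations can be simulated from $x+\tau'z_2$. A receiver at noise variance $\sigma^2-\delta'$ can thus simulate all the data defining $\nu_1$, within total variation $\beta$. The loss $\|\phi(x)-u(\nu_1)\|^2$ lies in $[0,2M]$. Consequently,

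$$M\,\Gamma(\sigma^2-\delta')\le\mathbb E\|\phi(x)-u(\nu_1)\|^2+2\beta M=M-\mathbb E\|u(\nu_1)\|^2+2\beta M .$$

This is the third bound. ∎

### D. Identifying the Minimizers

*Proof of Proposition 2.* Let $\beta\in(0,1]$ be small, and put $\Delta=\Gamma(\sigma^2+\delta)-\Gamma(\sigma^2-\delta')$. Generate $(y',H',r)$ by Lemma 1. Let $w$ be the posterior marginals for the prior $p$ and noise variance $\sigma^2+\delta$, evaluated at $(y',H')$. The first part of Lemma 1 gives

$$\mathbb E\|\phi(x)-w\|^2\le M\big(\Gamma(\sigma^2+\delta)+2\beta\big). \tag{11}$$

Since $w$ and $x$ are independent given $(y,H)$,

$$\mathbb E\|w-u\|^2=\mathbb E\|\phi(x)-w\|^2-M\Gamma(\sigma^2)\le M(\Delta+2\beta). \tag{12}$$

*Step 1: An exponentially reliable test.* Choose $\zeta\in\mathbb C$ such that $\chi(a)=\exp(\mathrm i\,\mathrm{Re}(\bar\zeta a))$ is injective on $\mathbb S_0$. Lagrange interpolation gives coefficients with

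$$\sum_{k<A}c_{bk}\,\chi(a)^k=\mathbf 1\{a=b\}\qquad(a,b\in\mathbb S_0).$$

The bounded functions

$$\psi_b(r)=\mathrm{Re}\sum_{k<A}c_{bk}\,e^{k^2\tau^2|\zeta|^2/4}\,\chi(r)^k$$

then satisfy $\mathbb E\,\psi_b(a+\tau z)=\mathbf 1\{a=b\}$ for $z\sim\mathcal{CN}(0,1)$. Apply $\psi=(\psi_b)_b$ entry-wise, and define the random set

$$\mathcal B=\{x'\in\mathbb S_0^M:\ |\langle w,\psi(r)-\phi(x')\rangle|>\beta M\}.$$

Under $P_x^\circ$ and given $(y',H')$, the quantity $\langle w,\psi(r)-\phi(x)\rangle$ is a sum of $M$ independent, centered and bounded terms. Hoeffding's inequality and the second part of Lemma 1 give

$$P'_x\{x\in\mathcal B\}\le e^{-cM}\quad\text{for every }x, \tag{13}$$

where $c\in(0,1]$ depends only on $(\beta,\delta,B,\mathbb S_0)$. We now fix

$$\lambda=\beta c,\qquad\theta=\beta\lambda,$$

and take $\kappa$ from Lemma 2. None of these depends on $\delta'$.

*Step 2: The posterior avoids $\mathcal B$.* Suppose first that $x$ is drawn from $q$. Its conditional law given $(y,H,y',H',r)$ is then $\pi_q$, so (13) gives $\mathbb E\,\pi_q(\mathcal B)\le e^{-cM}$. By Markov's inequality, the bound

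$$\pi_q(\mathcal B)\le e^{-cM/2} \tag{14}$$

fails with probability at most $e^{-cM/2}$.

Drawing $x$ from $p$ instead changes the joint law by relative entropy $\mathrm{KL}(p\|q)\le\theta^2M$. By (1), under the true prior (14) fails with probability at most $C\beta$.

*Step 3: Norm and inner product.* Combine Lemmas 2 and 3, Markov's inequality and Steps 1 and 2. For large $M$, with probability at least $1-C\beta$, all of the following hold: (10), (14), $x\notin\mathcal B$, and

$$\|\mathrm{Cov}(\nu_1)\|_F\le\kappa M,\qquad \mathrm{KL}(\nu_1\|\pi_q)\le\theta M .$$

Work on this event, and let $v$ be any $\theta$-minimizer. Taking $\nu=\nu_1$ in (10) gives

$$\mathrm{KL}(\nu^\star\|\pi_q)\le C\lambda M,\qquad\|u(\nu^\star)\|^2\le\|u(\nu_1)\|^2+C\beta M. \tag{15}$$

By (1), (14) and the first of these bounds, $\nu^\star(\mathcal B)\le C\beta$.

Every $x'$ satisfies $0\le\langle w,\phi(x')\rangle\le M$. If $x'\notin\mathcal B$, this value is within $2\beta M$ of $\langle w,\phi(x)\rangle$. Averaging over $x'\sim\nu^\star$ gives

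$$\langle w,u(\nu^\star)\rangle\ge\langle w,\phi(x)\rangle-C\beta M. \tag{16}$$

Expand $\|u(\nu^\star)-w\|^2$ and insert (15) and (16). Then replace $u(\nu^\star)$ by $\ell(v)$, at a cost of $C\theta M$. This yields

$$\|\ell(v)-w\|^2\le\|u(\nu_1)\|^2+\|\phi(x)-w\|^2-M+C\beta M .$$

The right side does not depend on $v$. Outside the event, both sides are at most $CM$ in absolute value. Lemma 3 and (11) therefore give

$$\mathbb E\max_v\|\ell(v)-w\|^2\le M(\Delta+C\beta).$$

Together with (12), this bounds the left side of (6) by $4\Delta+C\beta$. It remains to take $\beta\le\varepsilon/C$. ∎

## V. Applications of the Results

### A. Spatial Modulation in the Large-System Limit

**Corollary 1.** *Consider a sequence of priors and admissible ensembles with $B$ and $\mathbb S_0$ fixed and $M\to\infty$. Suppose that $P_{\rm opt}$ and $\mathrm{MMSE}$ converge pointwise. Let $\sigma^2\in[1/B,B]$ be a point at which both limits are right-continuous; this excludes at most countably many values. Then one sequence of RLS detectors attains both limits at $\sigma^2$.*

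*Proof.* Apply Proposition 1 with $\varepsilon$ tending to zero slowly, and use the monotonicity of $P_{\rm opt}$ and $\mathrm{MMSE}$. ∎

For space shift keying, the example studied in [1], [2], the alphabet is $\{0,\sqrt P\}$. The set $\mathbb X_0$ is then a grid in the box $[0,\sqrt P]$, and $f_{\rm dec}$ is a threshold near $\sqrt P/2$. So the box and the threshold device of the box-LASSO can be kept. It suffices to replace the $\ell_1$-norm by (5), extended by $+\infty$ off the grid.

For larger alphabets, a mean need not determine a marginal. The decision function is then a look-up table on the grid, and it need not be a nearest-symbol rule.

### B. Detection with an Unknown Prior

Penalizing by description length is known to give twice the minimum MSE in white-noise denoising [17]. The same factor was conjectured for linear measurements [18]. The regularizer (5), built from a universal source code, does not suffer this loss.

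**Corollary 2.** *Fix $\varepsilon>0$ and a sequence of admissible ensembles with $B$ and $\mathbb S_0$ fixed. There are RLS detectors, depending on $M$, $\sigma^2$ and the ensemble but not on the source, with the following property. Let $x$ consist of the first $M$ symbols of any stationary or periodically stationary source over $\mathbb S_0$. Then for all large $M$,*

$$\bar P_{\rm E}\le P_{\rm opt}(\sigma^2)+\varepsilon,\qquad\mathrm{MSE}\le\mathrm{MMSE}(\sigma^2)+\varepsilon$$

*for all $\sigma^2\in[1/B,B]$ outside a set of Lebesgue measure at most $\varepsilon$. This set may depend on $M$ and on the source.*

*Proof.* We use a classical universal code [19]. Let $q_k$ cut the vector into blocks of length $k$, choose an empirical distribution of blocks uniformly, and then choose uniformly a vector with that empirical distribution. Leftover symbols are uniform. Put $q=\sum_{k\ge1}2^{-k}q_k$.

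Let $\mathsf H_k$ be the entropy of the first $k$ source symbols. If $k$ is a multiple of the period, the method of types gives

$$\mathrm{KL}(p\|q)\le (M/k)\,\mathsf H_k-\mathsf H_M+O_k(\ln M).$$

Since $\mathsf H_k/k$ converges, $\mathrm{KL}(p\|q)=o(M)$.

Apply Proposition 2 with this $q$, accuracy $\varepsilon'$, and $\delta=\delta'=\min\{\varepsilon\varepsilon'/8,1/(2B)\}$. The integral of $\Gamma(\sigma^2+\delta)-\Gamma(\sigma^2-\delta)$ over $[1/B,B]$ is at most $2\delta$. So the right side of (6) is at most $2\varepsilon'$ outside a set of measure $\varepsilon$.

Let $f_{\rm dec}(v)$ be the most likely symbol under $\ell(v)$. As $x^\star$ is a function of $(y,H)$, the excess MSE is at most $C\varepsilon'$ and the excess error rate is at most $2\sqrt{\varepsilon'}$. Choose $\varepsilon'$ small. ∎

Uncoded SM with a common set of activation patterns is periodically stationary. For such signals, the detector needs to know neither the patterns nor the number of active antennas.

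### C. A Channel on Which Every Regularizer Fails

The next ensemble is bounded and satisfies (T), but it violates (3).

**Proposition 3.** *Let $x$ be uniform on $\{\pm1\}^M$, and let $H=\mathrm{diag}(g_1,\dots,g_M)$ with i.i.d. gains uniform on $\{1,2\}$. For every $\sigma^2>0$ there is $c>0$ such that, for all $M$, every RLS detector has $\mathrm{MSE}\ge\mathrm{MMSE}(\sigma^2)+c$.*

*Proof.* Let $v$ and $v'$ be the minimizers for two instances $(y,g)$ and $(y',g')$. Adding their optimality inequalities cancels the regularizer:

$$\sum_m\Big[(g_m^2-g_m'^2)(|v_m|^2-|v_m'|^2)-2\,\mathrm{Re}\big\{(g_my_m-g_m'y_m')^*(v_m-v_m')\big\}\Big]\le0. \tag{17}$$

The posterior mean of an entry is $\mu=\tanh(2b/\sigma^2)$, where $b=g\,\mathrm{Re}\,y$. With the posterior means in place of the minimizers, a summand equals

$$(\mu-\mu')\big[(g^2-g'^2)(\mu+\mu')-2(b-b')\big]. \tag{18}$$

Let $0<h<\tanh(2/\sigma^2)$. The events $\{g=2,\ b\in[1+2h,1+3h]\}$ and $\{g=1,\ b\in[1,1+h]\}$ have positive probability. Couple two copies of $(y_m,g_m)$ by exchanging a fixed positive mass between these events and keeping the copies equal otherwise. Do this independently over $m$.

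The expression (18) is positive on exchanged pairs and zero on the others. Its mean is therefore some $c_1>0$.

Let $t=\mathrm{MSE}-\mathrm{MMSE}(\sigma^2)$, which is the mean squared distance per entry between the minimizer and the posterior mean. Taking expectations in (17) and using the Cauchy–Schwarz inequality gives $c_1\le C_\sigma(t+\sqrt t)$, with $C_\sigma$ depending only on $\sigma^2$. This bounds $t$ from below. ∎

Here $\mathrm{MMSE}$ is continuous and does not depend on $M$, so the conclusion of Proposition 1 fails for this ensemble.

## VI. Conclusion

On admissible channels, RLS detectors attain the Bayes-optimal error rate and MSE for every finite-alphabet prior, up to a vanishing loss in signal-to-noise ratio and a vanishing additive error. Any asymptotic gap of a particular detector, such as the box-LASSO, is therefore due to its regularizer rather than to the least-squares form. Our construction is not computationally efficient, and we give no useful bound on $M_0$. It remains open which dependent priors admit a regularizer that is both optimal and tractable.
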